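# On the Length of a Sensitivity Report in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 100% rule, and the cone rule of Fampa and Lee, use a short report from a solver to certify right-hand sides for which a hidden $m\times m$ basis stays feasible. We determine how much can be certified from any report of a given length, whatever it contains. With each feasibility cone we associate the optimal value $D(r)$ of an inscribed-ellipsoid problem. We prove that, when the orientation of the cone is not known in advance, certifying a normalized solid angle $r^m$ takes $mD(r)$ bits. This holds for reports of up to $m^2$ bits, to within an absolute constant factor in $r$ and $O(m\log(2/r))$ additional bits. A single ellipsoid rule attains the bound for all cones.

For standard-normal bases, with probability close to one, the largest fraction of the feasibility cone that $s$ bits can certify has $m$-th root of order $\sqrt{s/m^3}$, for $Cm\log m\le s\le m^2$. Certifying a fraction $e^{-O(m)}$ takes order $m^2\log m$ bits. For these bases, and the right-hand sides sampled by Fampa and Lee, we also answer their question about the asymptotics of the cone rule: the fraction that it captures has $m$-th root of order $1/(m\sqrt{\log m})$. Finally, for orthogonal bases, we give a worst-case bound for reports made of exact real numbers that vary continuously with the basis.

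## 1. Introduction

Consider a linear program with constraints $Ax=b$, $x\ge\mathbf 0$, where $A$ has $m$ linearly independent rows. An optimal basis $\beta$ remains optimal exactly for the right-hand sides in its *feasibility cone*
$$\mathcal B_\beta:=\{\hat b:A_\beta^{-1}\hat b\ge\mathbf 0\}.$$
A solver does not normally describe this cone. It prints a short report, giving for each $i$ the interval $[L_i,U_i]$ of changes to $b_i$ alone that stay within the cone.

The 100% rule of Bradley, Hax and Magnanti [4] certifies the set $b+\Delta_{100\%}$, where $\Delta_{100\%}$ is the closed convex hull of the $m$ intervals $[L_i,U_i]\mathbf e_i$. The *cone rule* of Fampa and Lee [10] certifies its closed conical hull $\mathcal K_\beta(b)$, and it too can be applied in linear time. Fampa and Lee prove that, for $m\ge3$, $\mathcal K_\beta(b)\ne\mathcal B_\beta$ for almost every $b$, unless $\mathcal B_\beta$ is an orthant. They measure what is captured by the ratio of normalized solid angles
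$$\sigma_m:=\tilde\Omega_m(\mathcal K_\beta(b))\big/\tilde\Omega_m(\mathcal B_\beta),$$
and they ask how it behaves for large $m$.

When $\sigma_m$ is small, there are two possible causes. The traditional report may contain the wrong information, or every short report may be inadequate. Our aim is to tell these apart. We let the solver print any $s$ bits, and we ask how large a part of $\mathcal B_\beta$ a user can then certify.

Two conventions make this question meaningful. First, as in [10], the user works from the report and does not consult $A$. Any digits of $A$ or $b$ that are used count toward $s$. Second, the format of the report has to serve more than one cone, because a single cone could be built into the format. We require it to serve the rotated copies of a given cone, or just a small proportion of them. So the shape of the cone may be known in advance, but its orientation is not. Our construction works for every individual basis, while our impossibility results concern these rotated families. They cover the standard-normal ensemble of [10], but not sparse families such as tridiagonal bases.

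**Organization and contributions.** In §2, we define reports and rules, and the *deficit* $D(r)$ of a cone, which is the value of a convex optimization problem. In §3, we give an ellipsoid rule that certifies a solid angle of at least $2^{-D(r)}(cr)^m$ using $(m+2)D(r)+O(m\log(2/r))$ bits. In §4, we express the deficit through subdeterminants.

In §5, we prove our main result, Theorem 5.5. If any rule certifies a solid angle $r^m$ with $s\le m^2$ bits, on even a $2^{-m}$ proportion of the orientations of a cone, then $s\ge mD(cr)-m-1$. The ellipsoid rule then certifies $(cr)^m$ in every orientation, with $O(m\log(2/r))$ more bits. We also prove a local version, for regions centered at the nominal right-hand side.

In §6, we evaluate the trade-off for well-conditioned and for standard-normal bases, and we find the asymptotics of $\sigma_m$ for standard-normal and random orthogonal bases. For these two ensembles, with $b$ sampled as in [10], $\sigma_m^{1/m}$ is within a logarithmic factor of the best that $O(m\log m)$ bits allow. There are also bases on which the cone rule loses a power of $m$, for every $b$. In §7, we treat real-valued reports. In §8, we list some open questions.

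**Notation.** Throughout, $m\ge4$, and we follow [10] in writing $H:=A_\beta^{-1}$, with columns $h^i$. The all-ones vector is $\mathbf e$, the Euclidean unit ball is $\mathbb B$, and $\lg:=\log_2$. Norms without a subscript are Euclidean or spectral. The *volume radius* of $\mathcal C\subset\mathbb R^m$ is
$$\operatorname{rad}(\mathcal C):=(\operatorname{vol}\mathcal C/\operatorname{vol}\mathbb B)^{1/m},$$
so a cone $\mathcal R$ has $\tilde\Omega_m(\mathcal R)=\operatorname{rad}(\mathcal R\cap\mathbb B)^m$. A *symmetric body* is a compact convex set $\mathcal C=-\mathcal C$ with non-empty interior. It is the unit ball of a norm $\|\cdot\|_{\mathcal C}$, and its polar satisfies $\|y\|_{\mathcal C^\circ}=\max_{\delta\in\mathcal C}y\cdot\delta$. In probabilities, $O$ is a Haar-distributed orthogonal matrix. The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants $c_\epsilon,C_\epsilon$ depend only on $\epsilon$.

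## 2. Reports, rules and the deficit of a cone

Until §6, we work with an arbitrary polyhedral cone
$$\mathcal B=\{y\in\mathbb R^m: f^j\cdot y\ge0,\ j=1,\dots,N\}$$
having non-empty interior, where $N\ge1$ and the $f^j$ are non-zero. For $\mathcal B_\beta$, the $f^j$ are the rows of $H$. The objective vectors for which a basis is dual feasible form another such cone, so the general results apply to them too.

A *rule* $\mathsf R$ assigns a closed convex cone to each of a set of binary strings, called *reports*. A report is *valid* for $\mathcal B$ if its cone is contained in $\mathcal B$. Nothing is lost by using only cones, because any subset of $\mathcal B$ can be replaced by its closed conical hull. We place no limit on the computation needed to produce or to read a report. We define
$$\Omega_{\mathsf R}(\mathcal B,s):=\max\{\tilde\Omega_m(\mathcal R):\mathcal R\text{ is the cone of a valid report of at most }s\text{ bits}\},$$
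with value $0$ if there is no such report. The fraction of $\mathcal B$ that is certified is
$$\sigma_{\mathsf R}(\mathcal B,s):=\Omega_{\mathsf R}(\mathcal B,s)/\tilde\Omega_m(\mathcal B).$$

For $z$ in the interior of $\mathcal B$ and $r>0$, let
$$D_z(r):=\min\big\{-\lg\det(T/r):\ 0\prec T\preceq rI,\ \ \|Tf^j\|\le f^j\cdot z\ \ (j=1,\dots,N)\big\},$$
where $T$ is symmetric. The last constraints say that $z+T\mathbb B\subset\mathcal B$. So $D_z(r)$ measures, logarithmically, how much volume a ball of radius $r$ about $z$ must lose when it is flattened into an ellipsoid that fits in $\mathcal B$. The *deficit* of $\mathcal B$ is
$$D(r):=\min\{D_z(r): z\in\operatorname{int}\mathcal B,\ \|z\|\le1\}.$$
This is a convex problem in $(z,T)$, and the minima are attained, by compactness. Scaling $T$ shows that $D_z$ and $D$ are non-decreasing. Rotating $\mathcal B$ does not change $D$.

**Example 2.1.** Let $A_\beta$ have condition number $\kappa:=\|A_\beta\|\|H\|$. The choices $z:=A_\beta\mathbf e/(\|A_\beta\|\sqrt m)$ and $T:=I/(\kappa\sqrt m)$ satisfy $\|Tf^j\|\le f^j\cdot z$. On the other hand, for every feasible pair with $\|z\|\le1$, the Hadamard and arithmetic-geometric mean inequalities give
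$$|\det H|\det T\le\prod_j\|Tf^j\|\le\prod_j(Hz)_j\le(\|H\|/\sqrt m)^m.$$
As $|\det H|\ge\|A_\beta\|^{-m}$, we obtain
$$D\big(1/(\kappa\sqrt m)\big)=0\qquad\text{and}\qquad D(r)\ge m\lg(r\sqrt m/\kappa).\tag{1}$$
♣

**Some related literature.** The closest work is [10], from which we take the setting and the solid-angle yardstick. Cai and Cai [5] refine and extend the 100% rule. Wendell's tolerance approach [19] computes a different short summary, a box, from the basis. Each of these works studies a particular kind of report, and we know of no earlier bound that applies to all sensitivity reports of a given length.

Barvinok and Veomett [3] survey the approximation of convex bodies by sets having an easy membership test. Sums of logarithms of semi-axes, such as $D_z$, are familiar from the problem of describing a point of an ellipsoid to a given accuracy; see [7]. Random rounding to a grid, which we use in §3, is used by Alon and Klartag [1] to compress inner products. Lemma 4.1 is a regularized variant of Nikolov's comparison between enclosing ellipsoids and largest subdeterminants [16], and it rests on the duality of Kiefer and Wolfowitz [13] for D-optimal design. Our lower bounds use Milman's ellipsoid theorem [15] and, in §7, Gromov's waist inequality [12].

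## 3. An ellipsoid rule and its complexity

We report the center of an inscribed ellipsoid and only its very short axes, giving more digits to the shorter ones. We use the following standard fact [18, §4.4].

**(R)** There is a constant $C_1\ge1$ such that $\mathbb E\|W\|\le C_1$ whenever $W$ has at most $m$ rows and at most $m$ columns, and its entries are independent, have mean zero, and are bounded by $m^{-1/2}$ in absolute value.

**Theorem 3.1.** *There is a rule $\mathsf E$, depending only on $m$, with the following property. Take any $\mathcal B$, any $z\in\mathbb B\cap\operatorname{int}\mathcal B$ and any $r\in(0,1]$, and put $d:=D_z(r)$. Then some report of at most*
$$(m+2)d+Cm\lg(2/r)$$
*bits is valid for $\mathcal B$, and its cone contains $z+\mathcal E$ for a symmetric ellipsoid $\mathcal E\subset\mathbb B$ with $\operatorname{rad}(\mathcal E)\ge c\,2^{-d/m}r$. Once the report is decoded, membership in its cone can be tested with $O(m(1+d))$ arithmetic operations. In particular,*
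$$\Omega_{\mathsf E}\big(\mathcal B,\ (m+2)D(r)+Cm\lg(2/r)\big)\ge2^{-D(r)}(cr)^m.$$

*Proof.* Let $T$ attain $D_z(r)$, with orthonormal eigenvectors $q^i$ and eigenvalues $r/\lambda_i$. Thus $\lambda_i\ge1$ and $\sum_i\lg\lambda_i=d$. Put $K:=32C_1$ and $J:=\{i:\lambda_i>K\}$, so that $|J|\le d$. Let $V$ have the columns $\lambda_iq^i/K$, for $i\in J$.

Round each entry of $V$ independently, and without bias, to an adjacent multiple of $m^{-1/2}$. By (R), some outcome $\hat V$ has $\|V-\hat V\|\le C_1$. Its columns satisfy
$$\|\hat v^i\|\le\lambda_i/K+C_1\le\lambda_i/16.\tag{2}$$
Define a norm by $\|\delta\|_*^2:=\|\delta\|^2+\|\hat V^\top\delta\|^2$. Then
$$r^2\|T^{-1}\delta\|^2=\sum_i\lambda_i^2(q^i\cdot\delta)^2\le K^2\big(\|\delta\|^2+\|V^\top\delta\|^2\big)\le(2C_1K)^2\|\delta\|_*^2.$$
Let $\hat r$ be the largest power of $2$ not exceeding $r/(8C_1K)$, and let $\mathcal E:=\{\delta:\|\delta\|_*\le\hat r\}$. We have $4\mathcal E\subset T\mathbb B$. By Hadamard's inequality and (2),
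$$\det(I+\hat V\hat V^\top)=\det(I+\hat V^\top\hat V)\le\prod_{i\in J}\lambda_i^2\le4^d,$$
so $\operatorname{rad}(\mathcal E)\ge2^{-d/m}\hat r$.

For each possible pair $(\hat V,\hat r)$, fix in advance a maximal subset of $\mathbb B$ whose points are more than $\hat r$ apart in $\|\cdot\|_*$. The translates of $\frac12\mathcal E$ by these points are disjoint and lie in $\frac32\mathbb B$, so there are at most $2^d(3/\hat r)^m$ points. One of them, $\hat z$, has $\hat z-z\in\mathcal E$. Hence
$$z+\mathcal E\subset\hat z+2\mathcal E\subset z+3\mathcal E\subset\operatorname{int}\mathcal B.$$
The report names $\hat V$, $\hat r$ and $\hat z$, and its cone is $\operatorname{cone}(\hat z+2\mathcal E)$. This cone is closed and is contained in $\mathcal B$.

Next, we count bits. For an integer $n\ge1$, comparing volumes shows that the ball of radius $2^n$ contains at most $(\sqrt{2\pi e}\,(2^n+\frac12))^m\le2^{m(n+3)}$ points of $m^{-1/2}\mathbb Z^m$. For column $i$, put $n_i:=\lceil\lg(\lambda_i/16)\rceil$. We write $n_i$ ones, then a zero, and then the index of $\hat v^i$ among those points. This takes at most $(m+1)(n_i+3)\le(m+1)\lg\lambda_i$ bits. A further zero ends the list of columns. Then $\hat r$ takes $\lg(1/\hat r)+1$ bits, and $\hat z$ takes at most $d+m\lg(3/\hat r)+1$ bits. The total is as claimed.

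A vector $\hat b$ lies in the cone if and only if $\|\hat b-\omega\hat z\|_*^2\le4\hat r^2\omega^2$ for some $\omega\ge0$. This is a quadratic inequality in the scalar $\omega$, whose coefficients take $O(m(1+|J|))$ operations to compute. For the last assertion, take $z$ attaining $D(r)$. As $z+\mathcal E\subset2\mathbb B$, the cone has solid angle at least $(\operatorname{rad}(\mathcal E)/2)^m$. $\square$

## 4. Transferring to subdeterminants

To prove a converse, we need a way to recognize when the deficit is large. Fix $z\in\operatorname{int}\mathcal B$, and normalize the facet normals as $a^j:=f^j/(f^j\cdot z)$. For $S\subset\{1,\dots,N\}$, let
$$v_z(S):=\big(\det(a^i\cdot a^j)_{i,j\in S}\big)^{1/2},\qquad v_z(\emptyset):=1.$$
This is the volume of the parallelepiped spanned by the $a^j$ with $j\in S$.

**Lemma 4.1.** *For every $r>0$,*
$$D_z(r/\sqrt e)\ \le\ \max_S\,\lg\big(r^{|S|}v_z(S)\big)\ \le\ D_z(r).$$

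*Proof.* Let $T$ attain $D_z(r)$. The eigenvalues of $T/r$ are at most $1$, so $T$ multiplies every $k$-dimensional volume by at least $r^k\det(T/r)$. The vectors $Ta^j$ have length at most $1$. Hence $r^{|S|}v_z(S)\det(T/r)\le1$, which is the right-hand inequality.

For the left-hand inequality, let $t$ denote the maximum, and put $g^j:=ra^j$. For $w\in\mathbb R^N_+$, let $M(w):=I+\sum_jw_jg^j(g^j)^\top$. Expanding in principal minors,
$$\det M(w)=\sum_S r^{2|S|}v_z(S)^2\prod_{j\in S}w_j\le4^t\prod_j(1+w_j)\le4^te^{\sum_jw_j}.$$
Thus $F(w):=\ln\det M(w)-\sum_jw_j\le t\ln4$. As $F(w)\to-\infty$ when $\|w\|\to\infty$, the function $F$ has a maximizer $w$ on $\mathbb R^N_+$. Write $M:=M(w)$, with eigenvalues $\mu_i\ge1$.

The optimality conditions are $(g^j)^\top M^{-1}g^j\le1$, with equality when $w_j>0$. Therefore $\sum_jw_j=\operatorname{tr}(M^{-1}(M-I))$, and
$$t\ln4\ge F(w)=\sum_i\Big(\ln\mu_i-1+\frac1{\mu_i}\Big)\ge\sum_i\max\{0,\ln\mu_i-1\}.$$
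Obtain $\tilde M$ from $M$ by raising every eigenvalue below $e$ to $e$, and put $T:=r\tilde M^{-1/2}$. Then $T\preceq(r/\sqrt e)I$ and $\|Ta^j\|^2\le(g^j)^\top M^{-1}g^j\le1$. So $T$ is feasible for $D_z(r/\sqrt e)$, and its value is $\frac12\sum_i\lg\max\{1,\mu_i/e\}\le t$. $\square$

**Lemma 4.2.** *If $1\le k\le|S|$, then some $S'\subset S$ with $|S'|=k$ has $v_z(S')^{1/k}\ge v_z(S)^{1/|S|}$.*

*Proof.* Order the vectors so that each is, among those remaining, farthest from the span of its predecessors. These distances are non-increasing, and their product is $v_z(S)$. Take the first $k$ vectors. $\square$

## 5. Arbitrary rules

### 5.1. A containment inequality

If reports are short, then one report must be valid for many orientations. We show that a large cone can lie in many rotated copies of $\mathcal B$ only when the deficit is small. We use three classical facts.

* **Blaschke–Santaló inequality** (see [2, Ch. 1]). Every symmetric body satisfies $\operatorname{rad}(\mathcal C)\operatorname{rad}(\mathcal C^\circ)\le1$.
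* **Milman's theorem** ([15]; see [2, Ch. 8]). Every symmetric body in $\mathbb R^m$ can be covered by $C^m$ translates of an ellipsoid having the same volume as the body.
* **Blocks of Haar matrices** (see [8, Ch. 7]). If $k\le n$ and $n+k\le m$, then an $n\times k$ block $Z$ of $O$ has density proportional to $\det(I-Z^\top Z)^{(m-n-k-1)/2}$ on $\{\|Z\|<1\}$.

**Lemma 5.1.** *Let $\mathcal C$ be a symmetric body with $\operatorname{rad}(\mathcal C)\ge r>0$, and let $m/2\le n\le m$. There is an $n\times m$ matrix $P$ with orthonormal rows such that $\operatorname{vol}_n(P\mathcal C^\circ)\le(C/(r\sqrt m))^n$.*

*Proof.* By the first two facts, $\mathcal C^\circ$ is covered by $C^m$ translates of an ellipsoid of volume radius at most $1/r$. The $n$ shortest semi-axes of this ellipsoid have geometric mean at most $1/r$. Let the rows of $P$ be their directions. Then $P\mathcal C^\circ$ is covered by $C^m\le C^{2n}$ ellipsoids, each of volume at most $r^{-n}(2\pi e/n)^{n/2}$. $\square$

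**Lemma 5.2.** *Let $1\le k\le m/4$ and $n:=m-k-1$. Let $P\in\mathbb R^{n\times m}$ have orthonormal rows, and let $G\in\mathbb R^{m\times k}$ have $v:=\det(G^\top G)^{1/2}>0$. Then $POG$ has a density bounded by $(C\sqrt m)^{nk}v^{-n}$.*

*Proof.* Write $G=QR$, where $Q$ has orthonormal columns and $|\det R|=v$. By the third fact and our choice of $n$, the matrix $Z:=POQ$ is uniformly distributed on $\{\|Z\|\le1\}$. By (R) and Markov's inequality, this set contains at least half of the cube $\{|Z_{ij}|\le1/(2C_1\sqrt m)\}$. So $Z$ has density at most $(C\sqrt m)^{nk}$. The map $Z\mapsto ZR$ multiplies volumes by $v^n$. $\square$

**Lemma 5.3.** *Let $\mathcal C$ be a symmetric body with $\operatorname{rad}(\mathcal C)\ge r>0$, let $z\in\operatorname{int}\mathcal B$, and let $\mathcal F$ be an event with $\Pr(\mathcal F)\ge2^{-u}$. Suppose that*
$$\mathbb E\big[\,\|Of^j\|_{\mathcal C^\circ}\mid\mathcal F\,\big]\le f^j\cdot z\qquad(j=1,\dots,N).\tag{3}$$
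*Then $m\,D_z\big(c\,2^{-12u/m^2}r\big)\le u$.*

*Proof.* First consider a set $S$ with $v_z(S)>0$ and $1\le k:=|S|\le m/4$. Put $n:=m-k-1\ge m/2$. Take $P$ from Lemma 5.1, and set
$$\mathcal Q:=P\mathcal C^\circ,\qquad Y:=\sum_{j\in S}\|POa^j\|_{\mathcal Q}.$$
We have $\|Py\|_{\mathcal Q}\le\|y\|_{\mathcal C^\circ}$ for all $y$, so (3) gives $\mathbb E[Y\mid\mathcal F]\le k$. By Markov's inequality, $\Pr(Y\le2k)\ge2^{-u-1}$.

We now bound the same probability from above. Note that
$$\int_{\mathbb R^n}e^{-n\|y\|_{\mathcal Q}}\,dy=\frac{n!}{n^n}\operatorname{vol}_n\mathcal Q\le\operatorname{vol}_n\mathcal Q.$$
Hence, by Lemmas 5.1 and 5.2,
$$2^{-u-1}\le e^{2nk}\,\mathbb E\,e^{-nY}\le e^{2nk}\,\frac{(C\sqrt m)^{nk}}{v_z(S)^n}\,(\operatorname{vol}_n\mathcal Q)^k\le\frac{(C/r)^{nk}}{v_z(S)^n}.$$
We take $n$-th roots, and use
$$\frac un=\frac um+\frac{u(k+1)}{mn}\le\frac um+\frac{4uk}{m^2},$$
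to obtain
$$v_z(S)\le2^{u/m}\big(C\,2^{4u/m^2}/r\big)^{|S|}.\tag{4}$$

Next, let $|S|>m/4$. Lemma 4.2 supplies a subset of size $\lfloor m/4\rfloor\ge m/8$, and applying (4) to that subset gives $v_z(S)^{1/|S|}\le C\,2^{12u/m^2}/r$. Thus every $S$ satisfies
$$v_z(S)\le2^{u/m}\big(C\,2^{12u/m^2}/r\big)^{|S|}.$$
The left-hand inequality of Lemma 4.1 completes the proof. $\square$

**Theorem 5.4.** *Let $\mathcal R$ be a closed convex cone with $\tilde\Omega_m(\mathcal R)\ge r^m$, where $r>0$. If $\Pr(\mathcal R\subset O\mathcal B)\ge2^{-u}$, then*
$$m\,D\big(c\,2^{-12u/m^2}r\big)\le u.\tag{5}$$
*In particular, if a rule $\mathsf R$ has $\Pr\big(\Omega_{\mathsf R}(O\mathcal B,s)\ge r^m\big)\ge p>0$, then (5) holds with $u=s+1+\lg(1/p)$.*

*Proof.* Put $\mathcal R_1:=\mathcal R\cap\mathbb B$. We first find a large symmetric part of $\mathcal R_1$, by the averaging argument of Stein [17]. By Fubini's theorem,
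$$\int\operatorname{vol}\big(\mathcal R_1\cap(2y-\mathcal R_1)\big)\,dy=2^{-m}(\operatorname{vol}\mathcal R_1)^2,$$
and the integrand vanishes outside $\mathcal R_1$. So there is a point $y\in\mathcal R_1$ for which $\mathcal C:=(\mathcal R_1-y)\cap(y-\mathcal R_1)$ has $\operatorname{rad}(\mathcal C)\ge r/2$.

Let $\mathcal F$ be the event that $\mathcal R\subset O\mathcal B$. On $\mathcal F$, each $Of^j$ has non-negative inner product with every point of $y+\mathcal C$, so
$$0<\|Of^j\|_{\mathcal C^\circ}\le f^j\cdot O^\top y.$$
Define $z:=\mathbb E[O^\top y\mid\mathcal F]$. Then $\|z\|\le1$, the point $z$ is interior to $\mathcal B$, and (3) holds. Lemma 5.3 gives (5).

For the last assertion, there are fewer than $2^{s+1}$ reports of at most $s$ bits. So one of them has solid angle at least $r^m$ and is valid with probability at least $p\,2^{-s-1}$. $\square$

### 5.2. Optimality of the ellipsoid rule

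In the next theorem, the competing rule may be designed for the particular shape of $\mathcal B$. The ellipsoid rule is the same for all cones.

**Theorem 5.5.** *Let $s\le m^2$ and $0<r\le1$. Suppose that some rule $\mathsf R$ has $\Omega_{\mathsf R}(O\mathcal B,s)\ge r^m$ with probability at least $2^{-m}$. Then*

(a) $s\ge mD(cr)-m-1$;

(b) $\Omega_{\mathsf E}\big(O\mathcal B,\ s+Cm\lg(2/r)\big)\ge(cr)^m$ *for every orthogonal $O$.*

*Proof.* Apply Theorem 5.4 with $u=s+m+1\le2m^2$. This gives (a), and it also gives $D(cr)\le2m$. Hence $(m+2)D(cr)\le s+6m$ and $2^{-D(cr)}\ge4^{-m}$. The deficit is unchanged by rotation, so Theorem 3.1, applied at radius $cr$, gives (b). $\square$

The additive term is, up to a constant factor, the cost of writing down one unit vector with error $r/2$. It is $O(m\log m)$ whenever $1/r$ is polynomial in $m$.

Solid angle gives credit for any part of the cone, while a user may care only about changes around the nominal right-hand side $b$. The same trade-off holds for that purpose, with $D_b$ in place of $D$. For a unit vector $y$, let
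$$\mathcal C(\mathcal R,y):=\{\delta\in\mathbb B:y+\delta\in\mathcal R,\ y-\delta\in\mathcal R\}$$
be the set of changes that $\mathcal R$ certifies in both directions.

**Theorem 5.6.** *Let $b\in\operatorname{int}\mathcal B$ be a unit vector, $s\le m^2$ and $2^{-m}\le r\le1$. Suppose that, with probability at least $2^{-m}$, a given rule has a report of at most $s$ bits that is valid for $O\mathcal B$ and whose cone $\mathcal R$ satisfies $\operatorname{rad}\mathcal C(\mathcal R,Ob)\ge r$. Then*
$$mD_b(cr)\le s+Cm\lg(2/r).$$
*Moreover, for every $O$, the ellipsoid rule achieves $\operatorname{rad}\mathcal C(\mathcal R,Ob)\ge cr$ with at most $s+Cm\lg(2/r)$ bits.*

*Proof.* A single cone $\mathcal R$ has the stated properties on an event $\mathcal F_0$ of probability at least $2^{-s-m-1}$. Write $\mathcal C_y:=\mathcal C(\mathcal R,y)$. Among the unit vectors $y$ with $\operatorname{rad}(\mathcal C_y)\ge r$, choose a maximal family $y^1,y^2,\dots$ for which the sets $y^i+\frac12\mathcal C_{y^i}$ are disjoint. These sets lie in $\frac32\mathbb B$, so the family has at most $(3/r)^m$ members.

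On $\mathcal F_0$, put $y:=Ob$. By maximality, $y+\delta/2=y^i+\delta'/2$ for some $i$, some $\delta\in\mathcal C_y$ and some $\delta'\in\mathcal C_{y^i}$. Then
$$3y-y^i=(y-\delta)+(y^i+\delta')\in\mathcal R.$$
So, for some fixed $i$, the event $\mathcal F:=\mathcal F_0\cap\{3Ob-y^i\in\mathcal R\}$ has probability at least $2^{-u}$, where $u:=s+m+1+m\lg(3/r)\le3m^2$.

Take $\mathcal C:=\frac13\mathcal C_{y^i}$. On $\mathcal F$,
$$\|Of^j\|_{\mathcal C^\circ}\le\tfrac13\,Of^j\cdot y^i\le f^j\cdot b.$$
Lemma 5.3, with $z=b$, gives $mD_b(cr)\le u$. The last assertion follows from Theorem 3.1, because $D_b(cr)\le3m$. $\square$

## 6. Well-conditioned and standard-normal bases

We return to the cones $\mathcal B_\beta$. For a cone $\mathcal R$ and a non-singular matrix $W$, the set $W(\mathcal R\cap\mathbb B)$ lies in $\|W\|\mathbb B$. Hence
$$\tilde\Omega_m(W\mathcal R)\ge\frac{|\det W|}{\|W\|^m}\,\tilde\Omega_m(\mathcal R),\qquad\text{and in particular}\qquad\tilde\Omega_m(\mathcal B_\beta)\ge\frac{|\det A_\beta|}{(2\|A_\beta\|)^m}.\tag{6}$$

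### 6.1. The best rule

When the condition number is bounded, lengthening the report from $O(m\log m)$ bits to $m^2$ bits improves $\sigma^{1/m}$ by only a constant factor.

**Theorem 6.1.** *Let $A_\beta$ have condition number $\kappa$. With $s=Cm\lg(\kappa m)$ bits, the ellipsoid rule achieves $\sigma_{\mathsf E}(\mathcal B_\beta,s)^{1/m}\ge c/(\kappa\sqrt m)$. For every rule $\mathsf R$ and every $s$, with probability at least $1-2^{-m}$,*
$$\sigma_{\mathsf R}(O\mathcal B_\beta,s)^{1/m}\le C\kappa^2\,2^{13s/m^2}/\sqrt m.$$

*Proof.* The first assertion follows from (1) and Theorem 3.1. By (1), inequality (5) implies
$$r\le C\kappa\,2^{13u/m^2}/\sqrt m.\tag{7}$$
Take $u=s+m+1$ in Theorem 5.4, and note that $\tilde\Omega_m(\mathcal B_\beta)\ge(2\kappa)^{-m}$, by (6). $\square$

Now let $A_\beta$ have independent standard-normal entries. With probability tending to $1$,
$$\|A_\beta\|\le3\sqrt m,\qquad|\det A_\beta|\ge(c\sqrt m)^m,\qquad\|A_\beta x\|\ge\tfrac14\sqrt m\,\|x\|\ \text{ for all }x\ge\mathbf 0.\tag{8}$$
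The first bound is in [6]. The second holds because $(\det A_\beta)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_m$. For the third, let $g$ be a standard-normal vector, and let $x$ range over non-negative unit vectors. Gordon's inequality [11] gives
$$\mathbb E\min_x\|A_\beta x\|\ge\mathbb E\|g\|-\mathbb E\max_x g\cdot x\ge\sqrt{m-1}-\sqrt{m/2},$$
and Gaussian concentration applies to the minimum.

We also use the bound $\Pr(\|H\|\ge t\sqrt m)\le C/t$; see [9]. By (6) and (8), $\tilde\Omega_m(\mathcal B_\beta)\ge c^m$. So, for this ensemble, a solid angle and the corresponding fraction of $\mathcal B_\beta$ have $m$-th roots of the same order.

**Lemma 6.2.** *Fix $\epsilon>0$. Let $A_\beta$ be standard normal, with $m$ sufficiently large, and let $k\in\{1,\dots,m\}$. With probability at least $1-\epsilon$,*

(a) $D(r)\ge k\lg(c_\epsilon mr/\sqrt k)$ *for all $r>0$;*

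(b) $D(c_\epsilon\sqrt k/m)\le C_\epsilon k$.

*Proof.* We may assume (8).

(a) Fix $q:=\lfloor m/k\rfloor$ disjoint index sets $S$ of size $k$, so that $qk\ge m/2$. Let $G_S:=\det\big((HH^\top)_{S,S}\big)$. We have $HH^\top=(A_\beta^\top A_\beta)^{-1}$. By the Schur-complement formula, $1/G_S$ is the Gram determinant of the columns of $A_\beta$ indexed by $S$, projected orthogonally to the other columns. So it is distributed as the squared determinant of a $k\times k$ standard-normal matrix, and it has mean $k!$. By Markov's inequality, the average of the $q$ numbers $1/G_S$ is at most $4k!/\epsilon$, with probability at least $1-\epsilon/4$.

Take any $z\in\mathbb B\cap\operatorname{int}\mathcal B_\beta$, and put $x:=Hz>\mathbf 0$. By (8), $\sum_jx_j\le\sqrt m\|x\|\le4$. Applying the arithmetic-geometric mean inequality twice,
$$\prod_S\frac1{v_z(S)}=\prod_S\Big(G_S^{-1/2}\prod_{j\in S}x_j\Big)\le\Big(\frac{4k!}\epsilon\Big)^{q/2}\Big(\frac8m\Big)^{qk}.$$
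So one of the sets has $v_z(S)\ge(c_\epsilon m/\sqrt k)^k$, and Lemma 4.1 gives (a).

(b) Let $\tau_1\ge\dots\ge\tau_m$ be the singular values of $H$. Put $w:=k^2/m$, $M:=I+wH^\top H$ and $\Lambda:=\ln\det M$. We first bound $\Lambda$.

For $4\le i\le m$, delete $j:=\lfloor i/2\rfloor$ columns of $A_\beta$, leaving a matrix $A'$. By interlacing,
$$(i-j)\tau_i^2\le\sum_{l>j}\tau_l^2\le\operatorname{tr}\big((A'^\top A')^{-1}\big).$$
The right side is the trace of an inverse Wishart matrix, and it has mean $(m-j)/(j-1)$. Thus $\mathbb E\tau_i^2\le10m/i^2$. By Jensen's inequality,
$$\mathbb E\sum_{i\ge4}\ln(1+w\tau_i^2)\le\int_0^\infty\ln(1+10k^2/y^2)\,dy=\pi\sqrt{10}\,k.$$
When $\tau_1\le C_\epsilon\sqrt m$, the first three terms contribute at most $3\ln(1+C_\epsilon^2k^2)$. Hence $\Lambda\le C_\epsilon k$ with probability at least $1-\epsilon/4$.

Now put $x_j:=\|M^{-1/2}f^j\|$, $\rho:=1/\|A_\beta x\|$, $z:=\rho A_\beta x$ and $T:=\rho M^{-1/2}$. Then $\|z\|=1$, $T\preceq\rho I$ and $\|Tf^j\|=f^j\cdot z$. So $D(\rho)\le\frac12\lg\det M\le\Lambda$. Finally,
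$$\|x\|^2=\sum_i\frac{\tau_i^2}{1+w\tau_i^2}\le\frac\Lambda w,$$
and therefore $\rho\ge k/(3m\sqrt\Lambda)\ge c_\epsilon\sqrt k/m$. As $D$ is non-decreasing, (b) follows. $\square$

**Theorem 6.3.** *Fix $\epsilon>0$, and let $A_\beta$ be standard normal, with $m$ sufficiently large. Each of the following holds with probability at least $1-\epsilon$.*

(a) *For any given rule $\mathsf R$ and any given $s\ge m$,*
$$\sigma_{\mathsf R}(\mathcal B_\beta,s)^{1/m}\le C_\epsilon\,2^{13s/m^2}\sqrt{\min\{s,m^2\}/m^3}.$$

(b) *For any given $s$ with $C_\epsilon m\lg m\le s\le m^2$,*
$$\sigma_{\mathsf E}(\mathcal B_\beta,s)^{1/m}\ge c_\epsilon\sqrt{s/m^3}.$$

(c) *A suitable rule certifies at least the fraction $1-1/m$ of $\mathcal B_\beta$ with $Cm^2\lg m$ bits.*

*Proof.* (a) Put $k:=\min\{m,\lceil s/m\rceil\}$ and $u:=s+1+\lg(2/\epsilon)$. The matrix $OA_\beta$ has the same distribution as $A_\beta$, when $O$ is independent of $A_\beta$. So fix a basis satisfying (8) and Lemma 6.2(a), which we can arrange to have probability at least $1-\epsilon/2$. If $\Pr(\Omega_{\mathsf R}(O\mathcal B_\beta,s)\ge r^m)\ge\epsilon/2$, then Theorem 5.4 gives
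$$\lg\big(c_\epsilon2^{-12u/m^2}mr/\sqrt k\big)\le\frac u{mk}\le2+\frac s{m^2}.$$
That is, $r\le C_\epsilon2^{13s/m^2}\sqrt k/m$. As $k\le2\min\{s,m^2\}/m$, this proves (a).

(b) Use Lemma 6.2(b) with $k:=\lfloor s/(4C_\epsilon m)\rfloor$, where $C_\epsilon\ge1$ is the constant of that lemma. For $r:=c_\epsilon\sqrt k/m$, we get $(m+2)D(r)\le s/2$ and $D(r)\le m$. With a large enough constant in the lower bound on $s$, we also have $k\ge1$ and $Cm\lg(2/r)\le s/2$. Theorem 3.1 now applies.

(c) We may assume (8) and $\|H\|\le m$. Report the matrix $\hat A$ obtained by rounding $A_\beta(I+m^{-6}\mathbf e\mathbf e^\top)$ to multiples of $m^{-8}$. Then $H\hat A=I+Z$, with $0\le Z_{ij}\le2m^{-6}$. So the cone $\hat A\mathbb R^m_+$ is contained in $\mathcal B_\beta$. This cone equals $W\mathcal B_\beta$ for $W:=I+A_\beta ZH$, and $\|W-I\|\le\eta:=6m^{-7/2}$. By (6), it captures at least the fraction $((1-\eta)/(1+\eta))^m\ge1-1/m$. $\square$

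Thus certifying a fraction $e^{-O(m)}$ of a standard-normal feasibility cone takes order $m^2\log m$ bits, the same order as certifying nearly all of it.

### 6.2. The cone rule

**Lemma 6.4.** *Let $b\ne\mathbf 0$, and let $\Delta\subset\frac12\|b\|\mathbb B$ be a compact convex set containing $\mathbf 0$. If $b\in\nu\Delta$ for a positive integer $\nu$, then*
$$\frac{\operatorname{rad}(\Delta)}{2\|b\|}\le\tilde\Omega_m\big(\operatorname{cone}(b+\Delta)\big)^{1/m}\le\frac{4\nu^{1/m}\operatorname{rad}(\Delta)}{\|b\|}.$$

*Proof.* Scale so that $\|b\|=1$. The lower bound holds because $b+\Delta\subset2\mathbb B$. Every point of $b+\Delta$ has norm at least $\frac12$, so the part of the cone in $\mathbb B$ is contained in $2([\mathbf 0,b]+\Delta)$. The segment $[\mathbf 0,b]$ is covered by $\nu$ translates of $\Delta$. Hence that part is covered by $\nu$ translates of $4\Delta$. $\square$

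**Theorem 6.5.** *Fix $\epsilon,\gamma\in(0,1)$, and let $m$ be sufficiently large. Let $\bar x$ be a fixed vector with $\bar x\ge\gamma\mathbf e$ and $\|\bar x\|\le\sqrt m/\gamma$, and put $b:=A_\beta\bar x$. With probability at least $1-\epsilon$,*
$$\sigma_m^{1/m}\asymp\begin{cases}1/(m\sqrt{\ln m}),&\text{if }A_\beta\text{ is standard normal;}\\[2pt]1/\sqrt{m\ln m},&\text{if }A_\beta\text{ is Haar orthogonal.}\end{cases}$$
*Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\epsilon$ and $\gamma$.*

*Proof.* In both ensembles, $h^i/\|h^i\|$ is distributed as $g/\|g\|$, for a standard-normal vector $g$. The set $J:=\{j:\bar x_j\le2/\gamma\}$ has at least $3m/4$ elements. With probability $1-o(1/m)$,
$$\tfrac12\sqrt m\le\|g\|\le2\sqrt m,\qquad\max_j|g_j|\le3\sqrt{\ln m},$$
and both $\max_{j\in J}g_j$ and $\max_{j\in J}(-g_j)$ are at least $\sqrt{\ln m}$. The ratio tests give $1/U_i=\max_j(-h^i_j/\bar x_j)$ and $-1/L_i=\max_j(h^i_j/\bar x_j)$, when these maxima are positive. So, with probability tending to $1$, for all $i$ simultaneously,
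$$U_i\asymp-L_i\asymp\|h^i\|^{-1}\sqrt{m/\ln m}.\tag{9}$$

In the orthogonal case, $\|h^i\|=1$ and $\|b\|\asymp\sqrt m$. In the standard-normal case, $\|b\|\asymp m$, by (8). Also, $\|h^i\|^{-1}$ is the distance from row $i$ of $A_\beta$ to the span of the other rows, so it is distributed as $|g_1|$. With probability tending to $1$, all of these distances lie in $[m^{-2},3\sqrt{\ln m}]$. Because $\ln|g_1|$ is integrable, Markov's inequality shows that their geometric mean is $\asymp1$ with probability at least $1-\epsilon/2$.

In either case, Lemma 6.4 applies to $\Delta_{100\%}$, with $\nu$ polynomial in $m$. The volume of $\Delta_{100\%}$ is $\prod_i(U_i-L_i)/m!$, so (9) gives $\operatorname{rad}(\Delta_{100\%})\asymp1/\sqrt{\ln m}$. Hence
$$\tilde\Omega_m(\mathcal K_\beta(b))^{1/m}\asymp\frac1{\|b\|\sqrt{\ln m}}.$$
Finally, $\tilde\Omega_m(\mathcal B_\beta)^{1/m}\asymp1$ in both ensembles. $\square$

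**Remark 6.6.** In [10], the entries of $\bar x$ are independent exponential variables shifted by $0.05$, drawn independently of $A_\beta$. They satisfy our hypothesis, for $\gamma=0.05$, with probability tending to $1$. So, for the standard-normal ensemble of that paper,
$$\ln\sigma_m=-m\ln m-\tfrac12m\ln\ln m+O(m)\qquad\text{in probability.}$$

In both of our ensembles, a version of the cone rule needs only $O(m\log m)$ bits. Round each bound toward zero to a signed power of $2$ and halve it, and round $b$ to multiples of $m^{-4}$. By (9), the error in $b$ lies in $\frac12\Delta_{100\%}$, so the resulting cone is valid. By Lemma 6.4, the estimates of Theorem 6.5 still hold.

We can therefore compare the cone rule with all rules of its own length. By Theorems 6.1 and 6.3, the best possible improvement in $\sigma_m^{1/m}$ is of order $\log m$ for standard-normal bases, and of order $\sqrt{\log m}$ for orthogonal bases. The ellipsoid rule attains both. For these ensembles, the polynomial decay of $\sigma_m^{1/m}$ is forced by the length of the report.

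For other bases, the traditional report is far from the best use of its length.

**Example 6.7.** Let $m$ be even, let $q\in\{\pm m^{-1/2}\}^m$ satisfy $\mathbf e\cdot q=0$, and let $H:=I+m^3qq^\top$. Each column of $H$ has $m/2$ entries that are at least $m^2$, and $m/2$ entries equal to $-m^2$.

For an interior unit vector $b$, the entries of $Hb$ are positive and sum to $\mathbf e\cdot b\le\sqrt m$. So any $m/2$ of them include one that is at most $2/\sqrt m$. Hence $U_i,-L_i\le2m^{-5/2}$ for all $i$. Applying Lemma 6.4 to the $\ell_1$ ball of that radius, with $\nu=m^3$, gives
$$\tilde\Omega_m(\mathcal K_\beta(b))\le(C/m^3)^m\qquad\text{for every interior }b.$$
In contrast, the choices $z:=\mathbf e/\sqrt m$ and $T:=A_\beta/\sqrt m$ show that $D(m^{-1/2})\le\lg(1+m^3)$. So the ellipsoid rule certifies a solid angle of at least $(c/\sqrt m)^m$ with $O(m\log m)$ bits. ♣

## 7. Real-valued reports

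In [10], the report consists of exact real numbers. Without some restriction, one real number could encode the whole basis, so we require the report to vary continuously with the basis. For fixed $\bar x>\mathbf 0$, the traditional report $(b,\,1/L_i,\,1/U_i)$ is of this kind, with $3m$ numbers.

We consider bases in the rotation group $SO(m)$. Their feasibility cones all have solid angle $2^{-m}$. If the report is $\Phi(A_\beta)=t$, then the most that can be certified is
$$\mathcal R_t:=\bigcap\{O\mathbb R^m_+:O\in SO(m),\ \Phi(O)=t\}.$$

We use Gromov's Gaussian waist inequality ([12]; see [14, Theorem 1.1]). Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, let $1\le\ell\le n$, and let $\psi:\mathbb R^n\to\mathbb R^\ell$ be continuous. Then there is a $t$ such that, for every $\theta>0$, the $\theta$-neighborhood of $\psi^{-1}(t)$ has $\gamma_n$-measure at least $\gamma_\ell(\{\|y\|\le\theta\})$.

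**Theorem 7.1.** *For every continuous $\Phi:SO(m)\to\mathbb R^\ell$, there is a $t$ in the image of $\Phi$ with*
$$\tilde\Omega_m(\mathcal R_t)^{1/m}\le C\,m^{39\ell/m^2}/\sqrt m.$$

*Proof.* Put $n:=m(m-1)/2$. The claim is trivial for $\ell>n$, so assume that $\ell\le n$. For $x\in\mathbb R^n$, let $X$ be the skew-symmetric matrix having $x$ above its diagonal. The Cayley map $O(x):=2(I-X)^{-1}-I$ is injective, takes values in $SO(m)$, and satisfies $\|O(x)-O(x')\|\le2\|x-x'\|$.

We first compare Haar measure with a Gaussian measure in these coordinates. We have $O^{-1}dO=2(I+X)^{-1}\,dX\,(I+X)^{-\top}$, so the invariant volume element is $2^n\det(I+X)^{-(m-1)}dx$. In this normalization, the volume of $SO(m)$ is the product of the areas of the unit spheres $S^1,\dots,S^{m-1}$, which is at most $C^{m^2}m^{-n/2}$. If the non-zero eigenvalues of $X$ are $\pm\mathrm i\theta_j$, then
$$\det(I+X)=\prod_j(1+\theta_j^2)\le e^{\|x\|^2}.$$
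So the Haar probability density is at least $c^{m^2}(m/\pi)^{n/2}e^{-m\|x\|^2}$. This is $c^{m^2}$ times the density of $g/\sqrt{2m}$, for a standard-normal $g\in\mathbb R^n$.

Apply the waist inequality to $\psi(g):=\Phi(O(g/\sqrt{2m}))$, with $\theta=1/m$. The ball of radius $1/m$ in $\mathbb R^\ell$ contains a cube of half-width $1/(m\sqrt\ell)$, so it has Gaussian measure at least $m^{-3\ell}$. Hence, for some $t$ in the image of $\Phi$, a Haar matrix $O'$ lies within spectral distance $1/m$ of some $O\in\Phi^{-1}(t)$ with probability at least $2^{-u}$, where $u:=Cm^2+3\ell\lg m$.

Take such a pair $O',O$, and take $y\in\mathcal R_t$. Put $\xi:=O^\top y\ge\mathbf 0$ and $\xi':=O'^\top y$. Then $\|\xi'-\xi\|\le\|\xi\|/m$, so
$$\mathbf e\cdot\xi'\ge\|\xi\|-\|\xi\|/\sqrt m\ge\tfrac12\|\xi\|,\qquad\xi'_j\ge-\|\xi\|/m\ge-\tfrac2m\,\mathbf e\cdot\xi'.$$
Thus $\mathcal R_t\subset O'\mathcal B'$, where $\mathcal B':=\{\xi':(I+\frac2m\mathbf e\mathbf e^\top)\xi'\ge\mathbf 0\}$. This is the feasibility cone of a basis with condition number $3$. Theorem 5.4 and (7) now give the result. $\square$

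In particular, in the worst case over these bases, $m^2/\lg m$ exact real numbers improve the $m$-th root of the certified fraction by at most a constant factor over the $O(m\log m)$ bits of Theorem 6.1.

## 8. Looking forward

For a general cone, Theorems 3.1 and 5.4 match only up to $m^2$ bits. Theorem 6.3(c) shows that longer reports can describe the corners of the cone, which the ellipsoid rule leaves out. We do not know the trade-off in that range for an arbitrary shape. We have also made no attempt to find the best constant factor in $r$.

Rotation is a natural symmetry for solid angle and for dense bases, but it destroys sparsity. A sparse basis is a short report of itself, so for sparse families the relevant resource is the time taken by the membership test. The asymptotics of $\sigma_m$ for the tridiagonal families of [10] remain open.

Finally, our rules never certify an infeasible right-hand side. A randomized report that may err on each fixed trial right-hand side, with small probability, is not covered by Theorem 5.4. It would be useful to know which quantity replaces the deficit in that setting.
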